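# An exact factor of two loss for least squares knot selection in regression splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The estimation of a spline of fixed order $q$ with $k$ unknown knots is considered. The knots lie on a dyadic grid with $N=O(n/\log^6 n)$ cells, where $k\to\infty$ and $N/k\to\infty$. Let $r_n=\sigma^2k\log(eN/k)/((q+1)n)$. For independent normal errors with variance $\sigma^2$, a spline is constructed for which, with probability tending to one, the best fitting spline with at most $d$ knots has squared error at least $(4-\epsilon)r_n$ for all $d$ simultaneously. The minimax risk is $(2+o(1))r_n$. Thus a factor of two is lost when the knots are placed by least squares, even if their number is chosen by an oracle. The factor is exact, since an explicit penalty on the number of knots has maximum risk $(4+o(1))r_n$. This upper bound also holds for stationary, geometrically β-mixing data, provided that the errors are independent of the design and have an exponential moment, and the design satisfies density conditions.

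## 1 Introduction

When a regression spline is allowed to have unequally spaced knots, it is natural to let least squares place them. Huang [12] studied a penalized least squares estimator that searches over sets of dyadic knots, for geometrically β-mixing data with non-normal errors. Its penalty involves no unknown parameter, and its mean squared error on the Sobolev space $W_m^2[0,1]$ is $O(a_n(\log n)^{1+\gamma_0}n^{-2m/(1+2m)})$, where $a_n\to\infty$ and $\gamma_0>0$. However, a knot set of resolution $2^{-J}$ is charged more than $2^J/n$ even when it has very few elements. The usual remedy is to charge for the number of knots instead.

This remedy gives the right order. For normal errors and an equally spaced design, Gao, Han and Zhang [11] found the minimax rate for step functions, and Shen, Han and Han [14] found it for splines of any order $q$. With $k\ge q+1$ simple knots, the number needed to form a narrow spike, the rate is $k\log(en/k)/n$, and least squares attains it up to an unspecified constant. A penalty of this form for step functions is given in Lebarbier [13]. Its constant is often calibrated by doubling a minimal penalty, following Birgé and Massart [5], although the theory for large model collections is only partial (Arlot [3], Section 8.3.4). For sparse normal means, a penalty on the number of selected coordinates attains even the exact minimax constant (Abramovich, Benjamini, Donoho and Johnstone [1]; Wu and Zhou [16]).

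The aim here is to determine how far least squares knot selection can be taken by choosing the number of knots well. In contrast to the sparse means problem, it stops at exactly twice the minimax risk when the errors are independent and normal and the number of knots is large but small relative to the grid. The lower bound covers every rule for choosing that number. The matching upper bound holds under the dependence conditions of [12], with stationarity and a condition on pairs of design points added. Both rest on two inequalities for the noise fitted by selected knots, which are given in Section 2. The application to knot selection is given in Section 3.

## 2 Error Control for Splines with Selected Knots

Consider the regression model
$$Y_i=s(X_i)+W_i,\qquad i=1,\dots,n. \tag{1}$$
Let $\mu$ be the distribution of $X_1$ and let $\|\cdot\|$ be the norm of $L^2(\mu)$. The following assumptions are used.

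**Assumption A1.** The sequences $\{X_i\}$ and $\{W_i\}$ are strictly stationary and independent of each other. The β-mixing coefficients of $\{(X_i,W_i)\}$ satisfy $\beta_\ell\le\gamma_1e^{-\gamma_2\ell}$ with $\gamma_1,\gamma_2>0$. Also, $EW_1=0$, $EW_1^2=\sigma^2>0$ and $Ee^{\alpha|W_1|}<\infty$ for some $\alpha>0$.

**Assumption A2.** $X_1$ has a density on $[0,1]$ that is bounded above and away from zero. For each $\ell\ge1$, $(X_1,X_{1+\ell})$ has a square integrable density.

**Assumption A3.** The order $q\ge1$ is fixed. The integers $N=2^J$ and $K\ge1$ depend on $n$, with $N=O(n/\log^6n)$ and $N/K\to\infty$.

The law of $\{(X_i,W_i)\}$ does not change with $n$. Constants $C$ may depend on this law, on $q$ and on the constant in Assumption A3.

Let $G=\{1/N,\dots,(N-1)/N\}$, and let $V$ be the space of functions that are polynomials of degree less than $q$ on each grid cell. For $\eta\subset G$, let $S(\eta)\subset V$ be the space of splines of order $q$ with simple knots $\eta$. A function is identified with its vector of values at the design points, and
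$$\langle u,v\rangle_n=\sum_{i=1}^nu_iv_i,\qquad \|u\|_n^2=\langle u,u\rangle_n .$$
Note that these sums are not divided by $n$. The corresponding projection on a space $U$ is $\Pi_U$, and $\Pi_\eta=\Pi_{S(\eta)}$. The symbol $|\cdot|$ denotes the size of a finite set or the length of an interval. Put
$$p=q+1,\qquad H(x)=x\log(eN/x),\qquad H(0)=0 .$$
The function $H$ is increasing and subadditive on $[0,N]$, and $\binom Nk\le e^{H(k)}$.

A set of $p$ consecutive knots of $\eta$ is called a *group*, and the smallest closed interval containing it is its *span*. For $\xi\subset G$, let $a(\eta,\xi)$ be the largest number of disjoint groups of $\eta$ whose spans contain no point of $\xi$. Clearly $a(\eta,\xi)\le|\eta|/p$.

**Theorem 1** *Suppose that Assumptions A1 – A3 hold and $0<\epsilon<1/2$. For large $n$ there is an event $\Omega$, on a possibly enlarged probability space, with $P(\Omega^c)\le n^{-4}$, on which*
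$$\big|\|g\|_n^2-n\|g\|^2\big|\le\epsilon n\|g\|^2\ \ (g\in V),\qquad \big|\|W\|_n^2-n\sigma^2\big|\le\epsilon n,\qquad \|\Pi_VW\|_n^2\le\epsilon n. \tag{2}$$
*Moreover, for each nonrandom $\xi\subset G$ with $1\le|\xi|\le K$, there is a random variable $\Gamma\ge0$ with $E\Gamma\le C_\epsilon$ such that on $\Omega$, for all $\eta\subset G$ with $|\eta|\le K$ and all $s\in S(\xi)$,*
$$\|\Pi_\eta W\|_n^2\le2\sigma^2H(a(\eta,\xi))+\epsilon\{H(|\eta|)+H(|\xi|)\}+\Gamma \tag{3}$$
*and*
$$\langle W,s-\Pi_\eta s\rangle_n^2\le\|s-\Pi_\eta s\|_n^2\,\big[\epsilon\{H(|\eta|)+H(|\xi|)\}+\Gamma\big]. \tag{4}$$

The proof of Theorem 1 is in Section 5.1.

Remark. By (3), it takes a whole group of knots to fit one extreme value of the noise. By (4), the approximation error stays nearly orthogonal to the noise however the knots are selected. The leading term involves the dependence structure only through the marginal variance $\sigma^2$.

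## 3 Application to Knot Selection

Let $\mathcal S_k=\bigcup_{|\eta|\le k}S(\eta)$, and let $\hat s_d$ be any minimizer of $\|Y-f\|_n$ over $f\in\mathcal S_d$. Define
$$r_n(k)=\frac{\sigma^2H(k)}{pn},\qquad R_k(\hat s)=\sup\big\{E\|\hat s-s\|^2:\ s\in\mathcal S_k,\ \|s\|_\infty\le n\big\}.$$
In computing $R_k$, estimators are truncated to $[-n,n]$. This guards against the rare designs for which (2) fails.

The main result is the following lower bound.

**Theorem 2** *Suppose that Assumptions A1 – A3 hold, the $W_i$ are independent and normal, $k\le K$ and $k\to\infty$. For every $\epsilon>0$ there are splines $s=s_n\in\mathcal S_k$ with $\|s\|_\infty\to0$ such that*
$$P\Big(\min_{0\le d<N}\|\hat s_d-s\|^2\ge(4-\epsilon)\,r_n(k)\Big)\to1 .$$
*Moreover, $R_k(\hat s_{\hat d})\ge(4-o(1))r_n(k)$ for every rule $\hat d$, even one that depends on $s$.*

The constant 4 is attained. Let $\hat\sigma^2=\|Y-\Pi_VY\|_n^2/n$, and let $\hat s^{(c)}=\hat s_{\hat d}$, where $\hat d$ minimizes
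$$\|Y-\hat s_d\|_n^2+c\,\hat\sigma^2H(d)/p,\qquad 0\le d\le K. \tag{5}$$

**Theorem 3** *Suppose that Assumptions A1 – A3 hold and $c>2$. Then, uniformly in $1\le k\le K$,*
$$R_k(\hat s^{(c)})\le\Big(\max\Big\{c,\frac{2c}{c-2}\Big\}+o(1)\Big)r_n(k).$$
*In particular, $R_k(\hat s^{(4)})\le(4+o(1))r_n(k)$.*

The next result supplies the benchmark for these two bounds.

**Theorem 4** *Suppose that Assumptions A1 – A3 hold.*

*(a) For $0<\epsilon<1/2$ there is an estimator $\check s$, depending only on the data and on $q,N,K,\epsilon$, such that $R_k(\check s)\le\big(\frac{2+\epsilon}{1-\epsilon}+o(1)\big)r_n(k)$ uniformly in $1\le k\le K$.*

*(b) Under the conditions of Theorem 2, $\inf_{\hat s}R_k(\hat s)\ge(2-o(1))r_n(k)$, where the infimum is over all estimators.*

The proofs of Theorems 2 – 4 are in Sections 5.3 – 5.5. Together they show that, under the conditions of Theorem 2 and for every order $q$,
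$$\frac{\inf_{\hat d}R_k(\hat s_{\hat d})}{\inf_{\hat s}R_k(\hat s)}\longrightarrow2 .$$

Remark. The example in Theorem 2 uses the fact that a tight group of knots can produce a discontinuity and a spike at the same time. Each group of true knots does both. The spike is slightly weaker than the extremes of the noise, and the discontinuity is so weak that it can be moved at little cost. Least squares either ignores the group or moves it to a nearby extreme of the noise. The loss is essentially the same in both cases.

Remark. The value $c=2$ is the minimal penalty in the sense of [5]. Suppose that $c<2$, $s=0$, $K\to\infty$, and the errors are independent and normal. The search in Step 3 of Section 5.3, with $\lfloor K/p\rfloor$ equal zones, gives a set $\eta$ with $|\eta|\le K$ and $\|\Pi_\eta W\|_n^2\ge(2-o_P(1))nr_n(K)$. Comparing with this set in (5) gives $\|\hat s^{(c)}\|^2\ge(2-c-o_P(1))r_n(K)$. So doubling the minimal penalty is a best rule for the number of knots, in terms of maximum risk, although the resulting estimator is not asymptotically minimax.

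## 4 Conclusion

For splines with $k\to\infty$ knots on a grid satisfying Assumption A3, and independent normal errors, the best maximum risk of least squares knot selection is asymptotically twice the minimax risk. It is attained by (5) with $c=4$. That penalty contains no unknown parameter, and its risk bound remains valid for the mixing data of Assumptions A1 and A2. Theorem 2 does not cover a fixed number of knots. Nor does it cover penalties that depend on the positions of the knots, such as those in [12] and [15]; for these, only the bound in Theorem 4(b) is asserted.

## 5 Proofs

### 5.1 Proof of Theorem 1

The probabilistic part of the proof is the following lemma, which is proved in Section 5.2.

**Lemma 1** *Under the conditions of Theorem 1, for large $n$ there is an event $\Omega$ with $P(\Omega^c)\le n^{-4}$ on which (2) holds, and which has the following property. Suppose that $U_l\subset V$ are finitely many nonrandom subspaces and $\sum_le^{-L_l}\le1$. Then there is $\Gamma\ge0$ with $E\Gamma\le C_\epsilon$ such that on $\Omega$, for all $l$,*
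$$\|\Pi_{U_l}W\|_n^2\le(2+\epsilon)\sigma^2L_l+C_\epsilon\dim U_l+\Gamma .$$

For a knot set $\eta$, let $B_j$ be the $|\eta|+q$ B-splines of $S(\eta)$, with $0$ and $1$ taken as knots of multiplicity $q$. They are nonnegative and sum to one. Let $\Sigma_j$ be the closed support of $B_j$ and $h_j=|\Sigma_j|$. The following properties are standard ([8], Chapter 5).

**Fact 1** *With constants depending only on $q$:*

*(a) $C^{-1}\sum c_j^2h_j\le\int_0^1(\sum c_jB_j)^2dx\le C\sum c_j^2h_j$.*

*(b) A linear combination of $b\ge1$ of the $B_j$ has at most $b-1$ sign changes.*

*(c) If $f=\sum c_jB_j$, then $|c_j|\le C\sup_{\Sigma_j}|f|$.*

We work on $\Omega$. Put $\tilde B_j=B_j/\sqrt{nh_j}$. By (2) and Fact 1(a),
$$C^{-1}\sum c_j^2\le\Big\|\sum c_j\tilde B_j\Big\|_n^2\le C\sum c_j^2. \tag{6}$$

An empirical version of Alpert's multiwavelets [2] will be used. Let $\mathcal D$ be the set of dyadic intervals of length at least $2/N$. For $I\in\mathcal D$, let $V_I\subset V$ consist of the functions that vanish off $I$ and are polynomials on each half of $I$. Let $P_I$ be the projection on the part of $V_I$ that is $\langle\cdot,\cdot\rangle_n$-orthogonal to the polynomials of degree less than $q$. For the root $I=[0,1]$, let $P_I$ project on all of $V_I$. The ranges of the $P_I$ form an orthogonal decomposition of $V$. For $m\subset\mathcal D$, put $P_m=\sum_{I\in m}P_I$. Its range lies in the nonrandom space $\sum_{I\in m}V_I$, of dimension at most $2q|m|$, so Lemma 1 applies to $\|P_mW\|_n$.

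A *tree* is a nonempty subset of $\mathcal D$ that contains the ancestors of its elements. For $Z\subset G$, let $\mathcal T(Z)$ be the tree of intervals that contain a point of $Z\cup\{0,1\}$. The range of $P_{\mathcal T(\eta)}$ contains $S(\eta)$. Counting level by level gives
$$|\mathcal T(\emptyset)|\le2J,\qquad|\mathcal T(Z\cup Z')\setminus\mathcal T(Z')|\le\sum_{l<J}\min(2^l,|Z|)\le\frac{H(|Z|)}{\log2}+|Z|. \tag{7}$$
For an integer $R\ge1$, let $\mathcal N_R(\mathcal T)$ be the set of intervals that are at most $R$ positions from an element of $\mathcal T$ of the same length. If $\mathcal T$ is a tree, so is $\mathcal N_R(\mathcal T)$. Finally, $B_j$ is said to be *$R$-attached* to $Z$ if $\operatorname{dist}(\Sigma_j,Z\cup\{0,1\})\le Rh_j$.

**Lemma 2** *The following statements hold on $\Omega$.*

*(a) For any $\eta$ and $\xi$ there is a nonrandom $Z\subset\eta$ with $|Z|\le a(\eta,\xi)$ such that all B-splines of $\eta$ are 1-attached to $Z\cup\xi$.*

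*(b) Given $R$ and $0<\delta<1$, there is $R'=R'(R,\delta,q)$ with the following property. For any $\eta$ and $Z$ there is a nonrandom $m\subset\mathcal T(\eta)\cap\mathcal N_{R'}(\mathcal T(Z))$ with $|m|\le C(|\eta|+1)/\delta$ such that*
$$\|g-P_mg\|_n^2\le C\delta\|g\|_n^2$$
*for every linear combination $g$ of B-splines of $\eta$ that are $R$-attached to $Z$.*

*(c) There is a constant $t>0$ with the following property. If $s\in S(\xi)$, $g=s-\Pi_\eta s$ and $R\ge1$, then $g=g_1+g_2$, where $g_1$ is a linear combination of B-splines of $\xi\cup\eta$ that are $R$-attached to $\xi$, and $\|g_2\|_n\le CR^{-t}\|g\|_n$.*

Proof. (a) A support that misses $\xi\cup\{0,1\}$ is the span of a group. Choose a shortest such support, discard all that meet it, and repeat. The chosen supports are disjoint, so there are at most $a(\eta,\xi)$ of them. Let $Z$ be the set of their left endpoints. Each discarded $\Sigma_j$ meets a chosen support of length at most $h_j$, which proves (a).

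(b) Only attached B-splines are considered. If the interior of $I$ contains a knot of $B_j$, put
$$\rho(I,j)=\min(|I|/h_j,\ h_j/|I|)^{1/2},$$
and otherwise put $\rho(I,j)=0$. At most $p$ intervals of each length contribute, so $\sum_I\rho(I,j)\le C$.

For $I$ other than the root, $\|P_I\tilde B_j\|_n\le C\rho(I,j)$. Indeed, the left side is zero if $B_j$ is a polynomial on $I$. It is always at most $\|\tilde B_j1_I\|_n\le C(|I|/h_j)^{1/2}$. It is also at most $C(h_j/|I|)^{1/2}$, since a unit vector of $V_I$ is bounded by $C(n|I|)^{-1/2}$ and $\Sigma_j$ contains at most $Cnh_j$ design points.

Let $\omega(I)=\sum_j\rho(I,j)$, and let $m$ consist of the root and all $I$ with $\omega(I)>\delta$. Then $m\subset\mathcal T(\eta)$ and $|m|\le C(|\eta|+1)/\delta$. For $g=\sum c_j\tilde B_j$, the Cauchy–Schwarz inequality and (6) give
$$\sum_{I\notin m}\|P_Ig\|_n^2\le C\sum_{I\notin m}\omega(I)\sum_jc_j^2\rho(I,j)\le C\delta\|g\|_n^2 .$$
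A support that meets $I$ and is longer than $I$ contains an endpoint of $I$, so there are at most $2p$ such supports. Hence, if $\omega(I)>\delta$, some $j$ has $\rho(I,j)>0$ and $h_j\le(2p/\delta)^2|I|$. Then $I$ is within distance $(R+1)(2p/\delta)^2|I|$ of $Z\cup\{0,1\}$, which gives $R'$.

(c) We use a weighting argument of Combes–Thomas type [6]; see [7] for the related locality of spline projections. Expand $g=\sum c_j\tilde B_j$ in the B-splines of $\xi\cup\eta$ and put
$$w_j=1+\operatorname{dist}(\Sigma_j,\xi\cup\{0,1\})/h_j .$$
If $w_j>1$, then $B_j\in S(\eta)$, so $\langle g,B_j\rangle_n=0$. With $u_j=w_j^tc_j$ and $Q_{ij}=\langle\tilde B_i,\tilde B_j\rangle_n$, it follows that
$$\|g\|_n^2=\Big\langle g,\sum_jw_j^{2t}c_j\tilde B_j\Big\rangle_n=\sum_{i,j}Q_{ij}(w_j/w_i)^tu_iu_j .$$
Let $\kappa=\max(h_i/h_j,h_j/h_i)$. We have $Q_{ij}=0$ for $|i-j|\ge q$, and $|Q_{ij}|\le C\kappa^{-1/2}$. If the two supports meet, then $w_i\le1+(h_j/h_i)w_j\le2\kappa w_j$, and likewise $w_j\le2\kappa w_i$. Therefore
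$$|Q_{ij}|\,|(w_j/w_i)^t-1|\le C\sup_{\kappa\ge1}\kappa^{-1/2}\{(2\kappa)^t-1\},$$
which tends to zero with $t$. Since $Q$ is banded and bounded below by (6), a small fixed $t$ gives $\sum w_j^{2t}c_j^2\le C\|g\|_n^2$. Take $g_2$ to be the sum of the terms with $w_j>1+R$. The proof of Lemma 2 is complete.

Now we prove Theorem 1. Let $|\eta|\le2K$ and $\bar H=H(|\eta|)+H(|\xi|)$. By Assumption A3, $|\eta|+1=o(\bar H)$ uniformly. Below, $\Gamma$ denotes a variable with bounded mean, which may change from line to line. Lemma 1 with the weights $H(|\eta|)+|\eta|+1$, together with (7), gives the rough bound
$$\|P_{\mathcal T(\eta)}W\|_n^2\le C_\epsilon\bar H+\Gamma. \tag{8}$$

Next fix $R$ and $\delta$, and take $R'$ from Lemma 2(b). Consider all pairs $(Z,m)$ with $m\subset\mathcal N_Z=\mathcal N_{R'}(\mathcal T(Z\cup\xi))$. For $\lambda>0$ we have $\sum_{m\subset\mathcal N_Z}e^{-\lambda|m|}\le\exp(e^{-\lambda}|\mathcal N_Z|)$. So Lemma 1 applies with the weights
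$$H(|Z|)+|Z|+1+\lambda|m|+e^{-\lambda}|\mathcal N_Z| .$$
For $Z\subset\eta$, (7) gives $|\mathcal N_Z|\le CR'\bar H$. Taking $\lambda$ large and then $n$ large, we obtain
$$\|P_mW\|_n^2\le2\sigma^2H(|Z|)+C\epsilon\bar H+\Gamma$$
whenever $Z\subset\eta$, $m\subset\mathcal N_Z$ and $|m|\le C(|\eta|+1)/\delta$.

Let $g$ be a combination of B-splines of $\eta$ that are $R$-attached to $Z\cup\xi$. By Lemma 2(b),
$$|\langle W,g\rangle_n|\le\|g\|_n\big(\|P_mW\|_n+\sqrt{C\delta}\,\|P_{\mathcal T(\eta)}W\|_n\big).$$
If $\delta$ is small enough, depending on $\epsilon$, this yields
$$\langle W,g\rangle_n^2\le\|g\|_n^2\{2\sigma^2H(|Z|)+C\epsilon\bar H+\Gamma\}. \tag{9}$$

Inequality (3) follows from (9) and Lemma 2(a). For (4), use Lemma 2(c) and the knot set $\xi\cup\eta$. Apply (9) with $Z=\emptyset$ to $g_1$, apply (8) to $g_2$, and take $R$ large. Rescaling $\epsilon$ completes the proof of Theorem 1.

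### 5.2 Proof of Lemma 1

*Coupling.* As in [4] and [12], Berbee's lemma is used: blocks separated by gaps of length $\ell$ can be coupled with independent blocks having the same laws, each coupling failing with probability at most $\beta_\ell$.

Take $\ell=\lceil C\log n\rceil$ with $\beta_\ell\le n^{-7}$, and fix an integer $M_0\ge2$. Cut $\{1,\dots,n\}$ into successive segments of length $\ell$. For $r=1,\dots,M_0$, let $T_r$ be what remains after deleting the segments whose number is $r$ modulo $M_0$. It consists of separated blocks of length at most $M_0\ell$, and
$$\sum_{i=1}^n=\frac1{M_0-1}\sum_r\sum_{i\in T_r}. \tag{10}$$
Let $\Omega_0$ be the event that the couplings succeed for all $r$. Then $P(\Omega_0^c)\le M_0n^{-6}$.

*An exponential bound.* For a bounded function $g$, put
$$v(g)=\sigma^2\|g\|^2+2\sum_{h\ge1}|EW_1W_{1+h}|\,|Eg(X_1)g(X_{1+h})| .$$
Davydov's inequality gives $|EW_1W_{1+h}|\le C\beta_h^{1/2}$, so $v(g)\le C\|g\|^2$.

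Let $\kappa_n=(N\log n/n)^{1/2}=O(\log^{-5/2}n)$ and suppose that $\|g\|_\infty\le C\kappa_n$. For a block $T$, the sum $U=\sum_{i\in T}W_ig(X_i)$ has mean zero and $EU^2\le|T|v(g)$. Also,
$$|U|^3e^{|U|}\le|T|^2\sum_{i\in T}|W_ig(X_i)|^3\exp\Big(\|g\|_\infty\sum_{i'\in T}|W_{i'}|\Big).$$
By the independence of the design and the errors and by Hölder's inequality, the expectation of the right side is at most $C|T|^3\|g\|_\infty\|g\|^2=o(1)|T|\,\|g\|^2$. Thus $\log Ee^U\le|T|\{v(g)+o(1)\|g\|^2\}/2$. By (10) and convexity,
$$E\big[1_{\Omega_0}e^{\langle W,g\rangle_n}\big]\le\exp\Big[\frac n2\Big(\frac{M_0}{M_0-1}\Big)^2\{v(g)+o(1)\|g\|^2\}\Big]. \tag{11}$$

*The event $\Omega$.* Let $\{e_\nu\}$ be an $L^2(\mu)$-orthonormal basis of $V$ with $q$ elements supported on each cell. Then $\|e_\nu\|_\infty\le C\sqrt N$. Put $w=n^{-1}\sum_\nu\langle W,e_\nu\rangle_ne_\nu$, so that $\langle W,g\rangle_n=n\int wg\,d\mu$ for $g\in V$. Each of the following statements fails on $\Omega_0$ with probability $O(n^{-5})$.

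- $\|w\|_\infty\le C_1\kappa_n$. This follows from (11) with $g=\pm(\log n/n)^{1/2}e_\nu$.
- Within each cell, the empirical Gram matrix of the $e_\nu$, divided by $n$, differs from the identity by at most $\epsilon/q$ in every entry. The block sums are bounded by $C\ell N$ and have variance at most $C\ell^2N$, so Bernstein's inequality gives an exponent of order $n/(N\ell)$.
- $|\|W\|_n^2-n\sigma^2|\le\epsilon n$. By the Marcinkiewicz–Zygmund inequality, the centered sums over the coupled blocks have twelfth moments $O((n\ell)^6)$.

Let $\Omega$ be the part of $\Omega_0$ where all three hold. Then (2) holds, since $\|\Pi_VW\|_n^2\le2n\|w\|^2=o(n)$.

*The leading constant.* Let $Q_0$ be conditional expectation under $\mu$ given a fixed dyadic partition. Let $f_h\in L^2(\mu\otimes\mu)$ be the density of $(X_1,X_{1+h})$ relative to $\mu\otimes\mu$. If $Q_0g=0$, then
$$|Eg(X_1)g(X_{1+h})|\le\|g\|^2\min\{1,\|f_h-(Q_0\otimes Q_0)f_h\|_{L^2(\mu\otimes\mu)}\}.$$
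By dominated convergence, the partition can be chosen so that $v(g-Q_0g)\le(\sigma^2+\epsilon)\|g\|^2$ for all $g$. The variable
$$\chi=\sup\{n^{-1/2}\langle W,u\rangle_n:\ u=Q_0u,\ \|u\|\le1\}$$
satisfies $E\chi^2\le C_\epsilon$. Put $v_0=\sigma^2+2\epsilon$, and take $M_0$ so large that $(M_0/(M_0-1))^2(\sigma^2+\epsilon)<v_0$.

Let $u\in V$, $\|u\|=1$, $y>0$ and $g=yu/\sqrt n$. Let $\tilde g$ be the $L^2(\mu)$ projection of $g$ on the convex set $\{f\in V:\|f\|_\infty\le C_1\kappa_n/v_0\}$. This set contains $0$ and, on $\Omega$, $w/v_0$. Hence $\|\tilde g\|\le\|g\|$ and $\|\tilde g-w/v_0\|\le\|g-w/v_0\|$. Expanding the second inequality gives
$$\langle W,g\rangle_n-\tfrac12v_0y^2\le\langle W,\tilde g\rangle_n-\tfrac12nv_0\|\tilde g\|^2\le\langle W,\tilde g-Q_0\tilde g\rangle_n-\tfrac12nv_0\|\tilde g\|^2+y\chi .$$
Apply (11) to the nonrandom function $\tilde g-Q_0\tilde g$ and optimize over $y$. The result is
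$$P\big(\Omega,\ n^{-1/2}\langle W,u\rangle_n>\chi+\sqrt{2v_0x}\big)\le e^{-x},\qquad x>0 .$$

Take a union bound over $\epsilon$-nets of the unit spheres of the $U_l$. On $\Omega$, except with probability $e^{-x}$, we have for all $l$
$$(1-\epsilon)^{3/2}\|\Pi_{U_l}W\|_n\le\chi+\big[2v_0\{L_l+\log(3/\epsilon)\dim U_l+x\}\big]^{1/2}.$$
The smallest $x\ge0$ for which this holds, set to zero off $\Omega$, has mean at most one. Squaring and rescaling $\epsilon$ completes the proof of Lemma 1.

### 5.3 Proof of Theorem 2

A multiple of a B-spline whose knots are $p$ consecutive points of $G$ will be called a *spike*. The following fact is used to localize a spline.

**Fact 2** *Let $U_i\subset(0,1)$ be disjoint open intervals, and let $I_i\subset U_i$ be intervals with $\operatorname{dist}(I_i,U_i^c)\ge|I_i|/\tau$. For $f=\sum c_jB_j\in S(\eta)$, let $f_i$ be the sum of the terms with $\Sigma_j\subset U_i$. Then $\sum_i\|(f-f_i)1_{I_i}\|^2\le C\tau\|f\|^2$.*

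Proof. On $I_i$, $(f-f_i)^2$ is at most the sum of $c_j^2$ over those $j$ for which $\Sigma_j$ meets $I_i$ and is not contained in $U_i$. For such $j$, $|I_i|\le\tau|\Sigma_j\cap U_i|$. Sum over $i$ and use Fact 1(a). The proof of Fact 2 is complete.

Fix $0<\theta<1$ and a small $\tau>0$ such that $1/\tau$ is an integer. Put
$$M=\lfloor k/(2p)\rfloor,\qquad\Delta=2\sigma^2\log(N/k),\qquad\mathcal E(f)=n\|f\|^2/\Delta .$$
We call $\mathcal E(f)$ the energy of $f$. Note that $M\Delta=(1+o(1))nr_n(k)$.

In this section $C$ does not depend on $\theta$ or $\tau$. We write $x\preceq y$ if $x\le y+C\sqrt\tau M$ with probability tending to one, simultaneously for all knot sets and values of $d$ under discussion. Since $M\to\infty$, this notation absorbs terms that are $O(1)$ or uniformly $o_P(M)$.

*Step 1. Construction of $s$.* Let $u=\lfloor N/M\rfloor/N$ and $U_i=((i-1)u,iu)$ for $i=1,\dots,M$. In the middle of $U_i$, take an interval $I_i$ with endpoints in $G$ and with a common length $h=(1+o(1))\tau u/3$. Let $I_i^-$ and $I_i^+$ be the intervals of length $q/N$ adjacent to $I_i$ on the left and on the right. Each contains $p$ grid points, and these $2pM\le k$ points will be the knots of $s$.

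Let $U_i^\pm$ be the open interval obtained by extending $I_i^\pm$ by $q/(\tau N)$ on both sides. Since $Nu\to\infty$, for large $n$ the $U_i^\pm$ are disjoint, lie in $U_i$, and have length at most $\tau h$.

There is a polynomial $\phi_i$ of degree $q-1$ whose zeros divide $I_i$ into $q$ intervals, each carrying energy $2\theta/q$. To see this, map the $q$ relative lengths of a division of $I_i$ to the $q$ relative energies of the monic polynomial with zeros at the division points. This continuous map sends each face of the simplex into itself, so it is onto, by a standard consequence of Brouwer's theorem. Take a preimage of the center and rescale. Since the signs of $\phi_i$ alternate,
$$\frac n\Delta\Big|\int_{I'}\phi_i|\phi_i|\,d\mu\Big|\le\frac{2\theta}q\quad\text{for every interval }I'\subset I_i. \tag{12}$$
Also, $\phi_i^2\le C\Delta/(nh)$ within distance $h$ of $I_i$.

Expand $\phi_i$ in the B-splines for the chosen knots, and let $g_i$ be the sum of the $q$ terms whose B-splines do not vanish on the interior of $I_i$. Then $g_i=\phi_i$ on $I_i$, $g_i=0$ off $I_i^-\cup I_i\cup I_i^+$, and $g_i^2\le C\Delta/(nh)$ by Fact 1(c). Let $\psi_i^\pm$ be a spike on $I_i^\pm$ with energy $\theta$, and define
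$$s=\sum_{i=1}^M(g_i+\psi_i^-+\psi_i^+).$$
The energy of $s$ is $2\theta$ on $I_i$ and $\theta+o(1)$ on each $I_i^\pm$. Thus $\mathcal E(s)=(4\theta+o(1))M$. Also, $\|s\|_\infty\le C(N\Delta/n)^{1/2}\to0$.

Let $\xi\subset G$ contain all grid points in the closures of the $U_i^\pm$ and the endpoints of the $U_i$ that lie in $G$. Add further points so that the gaps of $\xi\cup\{0,1\}$ are at most $\tau h$. This can be done with $|\xi|=O(k)$, and $s\in S(\xi)$. Put
$$F(\eta)=\|\Pi_\eta s\|_n^2/\Delta,\qquad A(\eta)=\|\Pi_\eta W\|_n^2/\Delta .$$

Apply Theorem 1, for arbitrarily small $\epsilon$, with $K$ replaced by a constant multiple of $k$. Note that $H(a)\le a\log(N/k)+k$ and $\langle W,s\rangle_n=O_P(\sqrt{M\Delta})$. Uniformly in $|\eta|\le17pM$, we obtain
$$A(\eta)\le a(\eta,\xi)+o_P(M),\qquad\|\Pi_\eta Y\|_n^2/\Delta=F(\eta)+A(\eta)+o_P(M), \tag{13}$$
and, by Pythagoras' theorem,
$$\|\Pi_\eta Y-s\|_n^2/\Delta=4\theta M-F(\eta)+A(\eta)+o_P(M). \tag{14}$$
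It remains to show that an optimal knot set fits essentially at least as much noise as signal.

*Step 2. An upper bound for the fitted signal.* Let $|\eta|\le d\le17pM$, $a=a(\eta,\xi)$ and $x=d/p-a\ge0$. We claim that
$$F(\eta)\preceq\theta a+2\theta x\qquad\text{and}\qquad F(\eta)\preceq2\theta M+\theta x. \tag{15}$$

Let $f=\Pi_\eta s$. By (2), $f$ and $s-f$ have energy at most $5M$ with probability tending to one. Apply Fact 2 to the pairs $(I_i,U_i)$ to obtain functions $f_i$, and to the pairs $(I_i^\pm,U_i^\pm)$ to obtain functions $f_i^\pm$. Put
$$D_i=\mathcal E(s1_{I_i})-\mathcal E((s-f_i)1_{I_i}),$$
and define $D_i^\pm$ in the same way. By (2), Fact 2 and the triangle inequality,
$$F(\eta)\preceq\mathcal E(s)-\mathcal E(s-f)\preceq\sum_i(D_i+D_i^-+D_i^+). \tag{16}$$

Mark $a$ disjoint groups of $\eta$ whose spans miss $\xi$. Each span has length at most $\tau h$, misses all the $U_i^\pm$, and lies either inside one $U_i$ or outside all of them. Let $a_i$ be the number of these groups in $U_i$.

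In each $U_i^\pm$ that contains at least $p$ knots of $\eta$, mark one further group. Let $t_i\in\{0,1,2\}$ be the number of these further groups in $U_i$, and let $b_i$ be the number of unmarked knots in $U_i$. Then
$$\sum_i(t_i+b_i/p)\le x. \tag{17}$$
If $U_i^\pm$ contains fewer than $p$ knots, then $f_i^\pm=0$. Hence
$$D_i^-+D_i^+\le\theta t_i+o(1). \tag{18}$$

We always have $D_i\le2\theta$, and we now show that
$$D_i\le\theta(a_i+t_i)+2\theta b_i/p+C\tau. \tag{19}$$
This is immediate if $a_i+t_i\ge2$ or $b_i\ge p$. If $a_i+t_i=0$ and $b_i<p$, then $f_i=0$ and $D_i=0$.

In the remaining case $a_i+t_i=1$, so $f_i$ is a combination of $p+b_i-q=b_i+1$ B-splines. One of them is supported on the span $\Sigma$ of the marked group, and $\phi_i$ has energy at most $C\tau$ on $I_i\cap\Sigma$. If $b_i=0$, this gives $D_i\le C\tau$.

If $b_i\ge1$, Fact 1(b) provides a function $\varsigma$ with values $\pm1$, constant on each of at most $b_i$ subintervals of $I_i$, such that $\varsigma f_i\ge0$ on $I_i\setminus\Sigma$. By (12), the energy of $\phi_i$ on $I_i\cap\{\varsigma\phi_i<0\}$ is
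$$\frac12\Big(2\theta-\frac n\Delta\int_{I_i}\varsigma\phi_i|\phi_i|\,d\mu\Big)\ge\theta-\frac{\theta b_i}q .$$
On this set, outside $\Sigma$, we have $(\phi_i-f_i)^2\ge\phi_i^2$. Therefore $D_i\le\theta+\theta b_i/q+C\tau$. Since $1/q\le2/p$, (19) follows.

Combining (16) – (19) gives the first inequality in (15). Using $D_i\le2\theta$ in place of (19) gives the second.

*Step 3. A competing knot set.* Choose $17M$ disjoint intervals of length $\tau h$, called zones. Zones $2i-1$ and $2i$ are adjacent to $I_i$ on its two sides, for $i\le M$, and the others are arbitrary. Each zone contains $D$ spikes with disjoint supports, where $D$ is of order $N/k$ for fixed $\tau$.

Given a design satisfying (2), the variables $\langle W,\psi\rangle_n/(\sigma\|\psi\|_n)$ for these spikes $\psi$ are independent and standard normal. Let $Z_l$ be the largest value of $\langle W,\psi\rangle_n^2/(\Delta\|\psi\|_n^2)$ in zone $l$. Then $Z_l\to1$ in probability, so $E(1-Z_l)_+\to0$ and $\sum_l(1-Z_l)_+=o_P(M)$.

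For $d\le17pM$, put $\nu=\lfloor d/p\rfloor$. Let $\eta^*$ consist of the knots of the maximizing spikes in the first $\nu$ zones. Then
$$d/p\preceq\sum_{l\le\nu}Z_l\le A(\eta^*).$$
Let $M'=\min(\lfloor\nu/2\rfloor,M)$. For $i\le M'$, repeat the construction of $g_i$ with the two selected groups on either side of $I_i$. This gives $g_i^*\in S(\eta^*)$ with $(g_i^*)^2\le C\Delta/(nh)$, which differs from $g_i$ only in the two zones. Hence $\mathcal E(g_i^*-g_i)\le C\tau$, and
$$\mathcal E\Big(s-\sum_{i\le M'}g_i^*\Big)\preceq4\theta M-2\theta M'.$$
It follows that $\theta\min(d/p,2M)\preceq F(\eta^*)$. Since $\hat s_d$ maximizes $\|\Pi_\eta Y\|_n$ over $|\eta|\le d$, (13) yields
$$d/p+\theta\min(d/p,2M)\preceq\|\hat s_d\|_n^2/\Delta. \tag{20}$$

*Step 4. Comparison.* Let $d\le17pM$ and $\hat s_d=\Pi_\eta Y$, and take $a$ and $x$ as in Step 2. By (13) and (20),
$$a+x+\theta\min(a+x,2M)\preceq F(\eta)+A(\eta)\preceq F(\eta)+a. \tag{21}$$
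Use the first inequality in (15) if $a+x\le2M$, and the second otherwise. In both cases $(1-\theta)x\preceq0$.

Put $\zeta=\sqrt\tau/(1-\theta)$. With probability tending to one, (15) now gives $F(\eta)\le\theta\min(a,2M)+C\zeta M$. The first inequality in (21) then gives $A(\eta)\ge a-C\zeta M$. Thus $A(\eta)-F(\eta)\ge-C\zeta M$, and by (14),
$$\|\hat s_d-s\|_n^2\ge(4\theta-C\zeta)M\Delta\qquad\text{for all }d\le17pM .$$

The norm $\|\hat s_d\|_n$ is nondecreasing in $d$. For $d>17pM$ and small $\tau$, (20) therefore gives $\|\hat s_d\|_n^2\ge16M\Delta$. Since $\|s\|_n^2\le4M\Delta$ with probability tending to one, the triangle inequality gives $\|\hat s_d-s\|_n^2\ge4M\Delta$ for all these $d$.

Choose $\theta$ close to one and then $\tau$ small, and use (2) to pass to $\|\cdot\|$. This proves the first assertion. On $\Omega$ we have $\|\hat s_d\|_\infty\le C(N/n)^{1/2}\|Y\|_n\le n$, so truncation has no effect there, and the second assertion follows. The proof of Theorem 2 is complete.

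### 5.4 Proof of Theorem 3

Let $s\in S(\xi)$ with $|\xi|=k$, and let $\hat s^{(c)}=\Pi_\eta Y$ with $|\eta|\le\hat d$. Constants may now depend on $c$. Put
$$b=\|s-\Pi_\eta s\|_n^2,\qquad A=\|\Pi_\eta W\|_n^2,\qquad h=\sigma^2H(k)/p,\qquad\hat h=\sigma^2H(\hat d)/p .$$
Then $\|\hat s^{(c)}-s\|_n^2=b+A$ and
$$\|Y-\Pi_\eta Y\|_n^2=\|W\|_n^2+b-A+2\langle W,s-\Pi_\eta s\rangle_n .$$

Apply Theorem 1 with $\epsilon^2$ in place of $\epsilon$, and work on $\Omega$. Since $s\in V$, (2) gives $|\hat\sigma^2-\sigma^2|\le2\epsilon^2$. We have $\|Y-\hat s_k\|_n\le\|W\|_n$, so comparing $\hat d$ with $k$ in (5) and using (4) gives
$$b+c\hat h\le A+ch+C\epsilon(b+h+\hat h)+\Gamma .$$
Also, $H(d/p)=(1+o(1))H(d)/p$ uniformly in $1\le d\le K$. So (3) gives
$$A\le2\hat h+C\epsilon(h+\hat h)+\Gamma .$$

For small $\epsilon$ these two inequalities imply
$$b+A+\hat h\le C(h+\Gamma), \tag{22}$$
and then $b+(c-2)\hat h\le(c+C\epsilon)h+C\Gamma$. Since $b+2\hat h\le\max\{1,2/(c-2)\}\{b+(c-2)\hat h\}$, we obtain
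$$b+A\le\Big(\max\Big\{c,\frac{2c}{c-2}\Big\}+C\epsilon\Big)h+C\Gamma .$$
Take expectations and use (2). We have $E\Gamma=o(h)$, and $\Omega^c$ contributes at most $4n^{-2}$ to the risk of the truncated estimator. Since $\epsilon$ is arbitrary, the proof of Theorem 3 is complete.

### 5.5 Proof of Theorem 4

For part (a), a preliminary fit is corrected by selecting multiwavelet coefficients with a tree penalty, in the spirit of [9]. Let $\Lambda=\log(N/K)$ and $\mathcal N=\mathcal N_{\lceil\Lambda\rceil}$. For a tree $\mathcal R$ and $m\subset\mathcal D$, define
$$L(m\mid\mathcal R)=\sqrt\Lambda\,|m|+(\log2)\min\{|\mathcal T\setminus\mathcal R|:\ \mathcal T\supset\mathcal R\text{ is a tree},\ m\subset\mathcal N(\mathcal T)\}.$$
Taking unions of trees shows that $L$ is subadditive in $m$.

**Fact 3** *For fixed $\zeta>0$ and large $n$, every tree $\mathcal R$ satisfies $\sum_me^{-(1+\zeta)L(m\mid\mathcal R)}\le\exp(|\mathcal R|/\Lambda^2)$.*

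Proof. Take a minimizing tree for $m$, and record each element of $m$ as a mark, giving its offset, on a node within $\lceil\Lambda\rceil$ positions. The marked tree determines $m$. By minimality, every leaf outside $\mathcal R$ has a mark.

Give weight $x=2^{-1-\zeta}$ to each node outside $\mathcal R$ and weight $e^{-\sqrt\Lambda}$ to each mark. The possible sets of marks at one node have total weight at most
$$z=(1+e^{-\sqrt\Lambda})^{2\lceil\Lambda\rceil+1}=1+o(\Lambda^{-3}).$$
Let $T_h$ be the total weight of the marked binary trees with at most $h$ levels in which every node has weight $x$ and every leaf is marked. Then $T_0=0$ and $T_{h+1}\le x\{z(1+T_h)^2-1\}$. Since $2x<1$, induction gives $T_h\le\Lambda^{-3}$ for large $n$. The sum in question is therefore at most $\{z(1+\Lambda^{-3})^2\}^{|\mathcal R|}$. The proof of Fact 3 is complete.

*The estimator.* Let $\tilde s$ be the untruncated estimator $\hat s^{(4)}$ computed from the first $\lfloor\epsilon n\rfloor$ observations, and let $\tilde\xi$ be its knot set. Discard the next $\lceil\log^2n\rceil$ observations. In the rest of part (a), $\|\cdot\|_n$, $P_m$ and $\hat\sigma^2$ refer to the remaining observations. Put $y=Y-\tilde s$, $\mathcal R=\mathcal T(\tilde\xi)$ and $\lambda=(2+\epsilon)\hat\sigma^2$. Define
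$$\hat m\in\arg\max_{m\subset\mathcal D}\big\{\|P_my\|_n^2-\lambda L(m\mid\mathcal R)\big\},\qquad\check s=\tilde s+P_{\hat m}y .$$

*The risk bound.* The joint law of the two samples is within $\beta_{\lceil\log^2n\rceil}$ of the product law in total variation, and the truncated loss is at most $4n^2$. So the samples may be treated as independent. Condition on the first sample. Fix a small $\delta>0$ and work on the event of Lemma 1 for the second sample, with $\delta$ in place of $\epsilon$. Constants $C$ may depend on $\epsilon$ but not on $\delta$.

Let $s\in S(\xi)$ with $|\xi|=k$, and put
$$f=s-\tilde s,\qquad\bar H=H(k)+H(|\tilde\xi|),\qquad\mathcal T_0=\mathcal T(\xi\cup\tilde\xi),\qquad\mathcal R'=\mathcal N(\mathcal T_0).$$
Then $y=f+W$ and $a(\xi\cup\tilde\xi,\tilde\xi)\le k/p$. Also, $k+|\tilde\xi|\le\bar H/\Lambda$. For large $n$, Lemma 2(a), (b) and (7) provide $m_0\subset\mathcal T_0$ with
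$$b^2:=\|f-P_{m_0}f\|_n^2\le C\delta\|f\|_n^2,\qquad\sqrt\Lambda\,|m_0|=o(\bar H),\qquad L(m_0\mid\mathcal R)\le H(k)/p+o(\bar H).$$

Since $|\mathcal R'|\le C\Lambda\bar H$, Lemma 1 and Fact 3 with a small $\zeta$ give
$$\|P_mW\|_n^2\le\vartheta^2\lambda L(m\mid\mathcal R')+\Gamma'\quad\text{for all }m, \tag{23}$$
where $\vartheta<1$ depends only on $\epsilon$, and $\Gamma'=o(\bar H)+\Gamma$. Here the dimension term of Lemma 1 is absorbed by $\sqrt\Lambda\,|m|$. Since $m_0\subset\mathcal R'$, (23) gives $\|P_{m_0}W\|_n^2\le o(\bar H)+\Gamma$.

Put $m_1=\hat m\setminus m_0$ and $m_2=m_0\setminus\hat m$. Let $\mathcal T$ be a minimizing tree for $L(\hat m\mid\mathcal R)$. The trees $\mathcal T\cap\mathcal R'$ and $\mathcal T\cup\mathcal R'$ show that
$$L(\hat m\mid\mathcal R)\ge L(\hat m\cap m_0\mid\mathcal R)+L(m_1\mid\mathcal R').$$
Comparing $\hat m$ with $\hat m\cap m_0$ therefore gives $\lambda L(m_1\mid\mathcal R')\le\|P_{m_1}y\|_n^2$. By (23),
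$$\|P_{m_1}y\|_n\le b+\|P_{m_1}W\|_n\le b+\vartheta\|P_{m_1}y\|_n+\sqrt{\Gamma'},$$
so $\|P_{m_1}y\|_n\le C(b+\sqrt{\Gamma'})$. Comparing $\hat m$ with $\hat m\cup m_0$ gives $\|P_{m_2}y\|_n^2\le\lambda L(m_0\mid\mathcal R)$.

Since
$$\check s-s=P_{m_1}y-P_{m_2}y+P_{m_0}W-(f-P_{m_0}f),$$
these bounds yield
$$\|\check s-s\|_n\le\{\lambda H(k)/p\}^{1/2}+C\{\delta\|f\|_n^2+o(\bar H)+\Gamma\}^{1/2}.$$
By (22) and (2), the expectation of $\|f\|_n^2+\bar H$ over the good events of the two samples is at most $CH(k)$. The complements of these events contribute $O(n^{-2})$ to the risk. Apply Minkowski's inequality, use (2) for the second sample, whose size is $(1-\epsilon+o(1))n$, and let $\delta\to0$. This proves (a).

*The lower bound.* Part (b) follows the usual argument for sparse normal means [10]. Let $\nu=\lfloor k/p\rfloor$ and $D=\lfloor(N-1)/(p\nu)\rfloor$, so that $D\to\infty$. Take $\nu$ families of $D$ spikes, all with disjoint supports, scaled so that $n\|\psi\|^2=2(1-3\epsilon)\sigma^2\log D$ for a small $\epsilon>0$. Let $s$ be the sum of one spike from each family, chosen uniformly and independently. Then $s\in\mathcal S_k$ and $\|s\|_\infty\to0$.

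Condition on a design satisfying the first part of (2). Within a family, the posterior probabilities $\pi_\psi$ are proportional to
$$\mathcal L_\psi=\exp\{(\langle Y,\psi\rangle_n-\|\psi\|_n^2/2)/\sigma^2\}.$$
We have $\|\psi\|_n^2\le2(1-2\epsilon)\sigma^2\log D$. So if $\psi$ is the chosen spike, then $\mathcal L_\psi\le D^{1-\epsilon}$ with probability tending to one. By a change of measure, for the other spikes the independent variables $\mathcal L_\psi1\{\mathcal L_\psi\le D^{1-\epsilon}\}$ have mean $1-o(1)$ and variance at most $D^{1-\epsilon}$. By Chebyshev's inequality, their sum exceeds $D/2$ with probability tending to one.

Hence the expected posterior probability of the chosen spike, which equals $E\sum_\psi\pi_\psi^2$, tends to zero. Each family contributes $\|\psi\|^2(1-E\sum_\psi\pi_\psi^2)$ to the Bayes risk. The Bayes risk is thus at least $2(1-3\epsilon-o(1))\sigma^2\nu(\log D)/n$, and $\nu\log D=(1+o(1))H(k)/p$. Since $\epsilon$ is arbitrary, the proof of Theorem 4 is complete.

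## References

[1] F. Abramovich, Y. Benjamini, D. L. Donoho, and I. M. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. *The Annals of Statistics*, 34:584–653, 2006.

[2] B. K. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM Journal on Mathematical Analysis*, 24:246–262, 1993.

[3] S. Arlot. Minimal penalties and the slope heuristics: a survey. *Journal de la Société Française de Statistique*, 160(3), 2019. arXiv:1901.07277.

[4] Y. Baraud, F. Comte, and G. Viennet. Adaptive estimation in autoregression or β-mixing regression via model selection. *The Annals of Statistics*, 29:839–875, 2001.

[5] L. Birgé and P. Massart. Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields*, 138:33–73, 2007.

[6] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34:251–270, 1973.

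[7] S. Demko. Inverses of band matrices and local convergence of spline projections. *SIAM Journal on Numerical Analysis*, 14:616–619, 1977.

[8] R. A. DeVore and G. G. Lorentz. *Constructive Approximation.* Springer, 1993.

[9] D. L. Donoho. CART and best-ortho-basis: a connection. *The Annals of Statistics*, 25:1870–1911, 1997.

[10] D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern. Maximum entropy and the nearly black object. *Journal of the Royal Statistical Society, Series B*, 54:41–81, 1992.

[11] C. Gao, F. Han, and C.-H. Zhang. On estimation of isotonic piecewise constant signals. *The Annals of Statistics*, 48:629–654, 2020.

[12] T.-M. Huang. An adaptive knot selection method for regression splines via penalized minimum contrast estimation. Final report, project NSC 102-2118-M-004-007, National Chengchi University, 2014.

[13] E. Lebarbier. Detecting multiple change-points in the mean of Gaussian process by model selection. *Signal Processing*, 85:717–736, 2005.

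[14] Y. Shen, Q. Han, and F. Han. On a phase transition in general order spline regression. *IEEE Transactions on Information Theory*, 68, 2022. arXiv:2004.10922.

[15] N. Verzelen, M. Fromont, M. Lerasle, and P. Reynaud-Bouret. Optimal change-point detection and localization. *The Annals of Statistics*, 51:1586–1610, 2023.

[16] Z. Wu and H. H. Zhou. Model selection and sharp asymptotic minimaxity. *Probability Theory and Related Fields*, 156:165–191, 2013.
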